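# A ONE-STEP PROOF FOR COMMUNITY INFERENCE WITH HIDDEN NODES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wai, Eldar, Ozdaglar and Scaglione showed that the principal components of partially observed low-pass graph signals approximate the subspace used for spectral clustering. We give a short proof of their bound. After a shift that makes the covariance error positive semidefinite, the bound is read off the eigenvalue equation of the sample covariance. The only perturbation facts needed are Weyl's inequalities. The resulting estimate is explicit, requires no eigengap, and does not involve the flatness of the passband. Its constant contains a sampling factor that the original statement does not display, and we show that this factor is unavoidable.

***Index Terms*—** graph signal processing, community inference, hidden nodes, subspace perturbation

## 1. INTRODUCTION

Signals produced by diffusion or opinion dynamics concentrate on the lowest frequencies of the underlying graph. These frequencies also encode its communities, which can therefore be found by clustering principal components of the data, without estimating any edges. This was analyzed for fully observed signals in [2]. The extension to *hidden nodes* is due to [1], was developed further in [3], and has been applied to the detection of low-pass signals [4]. The main result is the subspace bound [1, Prop. 1], which leads to the clustering guarantee [1, Prop. 2].

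The bounds in [1], [2] and [3] (the last as quoted in [4]) add a filter term to a noise term and assume an eigengap. This is the form obtained by comparing both the estimate and the target with a third subspace, the principal subspace of the noiseless covariance. The shortest route through earlier results that we know takes this form. It uses the singular subspace bound [5, Thm. 5] for one comparison and the Davis–Kahan theorem [6, 7] for the other. We have not been able to consult the online supplement of [1] or the proofs in [3], so our comparison with those works rests on their statements.

This note makes two contributions. First, we compare the estimate with the target *directly*. The third subspace, both $\sin\Theta$ theorems and the gap condition disappear. What remains is one eigenvalue equation, multiplied once by its eigenvector and once by a projector. Second, we determine how the constant depends on the set of observed nodes.

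Several ingredients are borrowed. The split into passband and stopband follows [1, 2]. Projecting an eigenvalue equation is the classical idea behind [6], and a gap-free version for two positive semidefinite matrices is [8, Lemma B.3]. The passage from subspaces to $K$-means is the standard one [2, 9].

**Notations.** We write $\lambda_k(\cdot)$ and $\sigma_k(\cdot)$ for the $k$th largest eigenvalue and singular value, and $\|\cdot\|$ for the Euclidean or spectral norm. Weyl's inequalities [10, Secs. 4.3 and 7.3] state that, for symmetric $X$, positive semidefinite $D$, and any $S,T$ of equal size,

$$\lambda_k(X+D)\ge\lambda_k(X),\qquad \sigma_k(S+T)\ge\sigma_k(S)-\|T\|. \tag{1}$$

## 2. SYSTEM MODEL

We use the model of [1]. An undirected weighted graph on $N$ nodes has Laplacian $L=V\,\mathrm{Diag}(\mu_1,\dots,\mu_N)V^\top$, where $V$ is orthogonal and $\mu_1\le\dots\le\mu_N$. The signals are

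$$y^\ell=\mathcal H_Gx^\ell+w^\ell,\qquad \mathcal H_G=V\,\mathrm{Diag}(h)\,U^\top,\qquad \ell=1,\dots,m.$$

Here $U$ is orthogonal, $h\in\mathbb R_+^N$, the excitation $x^\ell$ has mean zero and covariance $C_x$, and $w^\ell$ is noise. Only the nodes $V_{\mathsf{obs}}=\{1,\dots,n\}$ are observed, and $n$ exceeds the number $K$ of communities.

Split the columns as $V=(V_K\ \ V_{N-K})$ and $U=(U_K\ \ U_{N-K})$. A subscript $\mathsf o$ selects the first $n$ rows. The noiseless and sample covariances of the observed signals are

$$C=YY^\top,\quad Y:=V_{\mathsf o}\,\mathrm{Diag}(h)\,U^\top C_x^{1/2},\qquad \widehat C=\frac1m\sum_{\ell=1}^m y^\ell_{\mathsf o}(y^\ell_{\mathsf o})^\top .$$

The target is the orthonormal factor $Q\in\mathbb R^{n\times K}$ in the QR decomposition of $V_{\mathsf o,K}$. As in [1], this matrix is taken to have full column rank, since otherwise it does not determine the range of $Q$. Thus

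$$\rho:=\sigma_K(V_{\mathsf o,K})>0 .$$

The estimate $\widehat Q=(\widehat q_1\cdots\widehat q_K)$ consists of orthonormal eigenvectors for the $K$ largest eigenvalues of $\widehat C$, with ties broken arbitrarily. Put $P=QQ^\top$ and $\widehat P=\widehat Q\widehat Q^\top$.

**Definition 1** ([1]). *Let $h_{\min}$ and $h_{\max}$ be the smallest and largest of $h_1,\dots,h_K$. The operator $\mathcal H_G$ is $(K,\eta)$ low-pass if $h_{\min}>0$ and $\eta:=\max_{i>K}h_i/h_{\min}<1$.*

The result to be proved, [1, Prop. 1], assumes that $\mathcal H_G$ is $(K,\eta)$ low-pass, that $\mathrm{rank}(U_K^\top C_x)=K$, and that

$$\delta:=\lambda_K(C)-\lambda_{K+1}(C)-\|\widehat C-C\|>0. \tag{2}$$

Its conclusion is

$$\|\widehat P-P\|_{\mathrm F}=\mathcal O\Big(\sqrt K\Big(\frac{h_{\max}}{h_{\min}}\,\eta+\frac{\|\widehat C-C\|}{\delta}\Big)\Big), \tag{3}$$

with a constant attributed to $U_K$ and $C_x$. Throughout [1], the communities are also assumed to be nearly isolated and proportionally sampled. We need this only in Section 3.3, to evaluate the constant.

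## 3. BLIND COMMUNITY INFERENCE

### 3.1. Subspace Estimation

Adding a multiple of the identity to $\widehat C$ does not change $\widehat Q$. We may therefore treat the error $E:=\widehat C-C$ as positive semidefinite, at the price of measuring it by the width of its spectrum. Define

$$\omega:=\lambda_1(E)-\lambda_n(E)\le2\|E\|,\qquad \kappa:=\frac{\|C_x^{1/2}\|}{\sigma_K(U_K^\top C_x^{1/2})}.$$

The number $\kappa$ depends only on $U_K$ and $C_x$. It is finite when $\mathrm{rank}(U_K^\top C_x)=K$, because $U_K^\top C_x^{1/2}$ then has rank $K$ as well.

**Proposition 1.** *Let $\mathcal H_G$ be $(K,\eta)$ low-pass, $\mathrm{rank}(U_K^\top C_x)=K$, and $\lambda:=\lambda_K(C)>0$. Then*

$$\|\widehat P-P\|_{\mathrm F}\le\sqrt{2K}\,\Big(\frac{2\kappa\eta}{\rho}+\frac{\omega}{\lambda}\Big). \tag{4}$$

*Proof.* Set $\theta:=\kappa\eta/\rho$. Since

$$\|\widehat P-P\|_{\mathrm F}^2=2K-2\,\mathrm{Tr}(P\widehat P)=2\sum_{k=1}^K\|(I-P)\widehat q_k\|^2, \tag{5}$$

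it suffices to show $\|(I-P)q\|\le2\theta+\omega/\lambda$ for each column $q$ of $\widehat Q$. This is trivial if $\theta\ge1/2$, so let $\theta<1/2$.

Split $Y=S+T$, where

$$S=V_{\mathsf o,K}\,\mathrm{Diag}(h_1,\dots,h_K)\,U_K^\top C_x^{1/2},\qquad T=V_{\mathsf o,N-K}\,\mathrm{Diag}(h_{K+1},\dots,h_N)\,U_{N-K}^\top C_x^{1/2}.$$

Bounding factor by factor gives $\sigma_K(S)\ge\rho\,h_{\min}\,\sigma_K(U_K^\top C_x^{1/2})$ and $\|T\|\le\eta\,h_{\min}\|C_x^{1/2}\|$. Hence $\|T\|\le\theta\,\sigma_K(S)$, and (1) gives $\sqrt\lambda=\sigma_K(Y)\ge\sigma_K(S)/2$. As $(I-P)S=0$,

$$\|(I-P)Y\|\le\|T\|\le2\theta\sqrt\lambda. \tag{6}$$

The matrix $D:=E-\lambda_n(E)I$ is positive semidefinite with norm $\omega$, and $C+D=\widehat C-\lambda_n(E)I$. So $q$ is a top-$K$ eigenvector of $C+D$, and by (1) its eigenvalue $\nu$ is at least $\lambda$. Its eigenvalue equation is

$$\nu q=YY^\top q+Dq. \tag{7}$$

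Multiplying (7) by $q^\top$ gives $\|Y^\top q\|\le\sqrt\nu$. Multiplying it by $I-P$ and using (6) then gives

$$\|(I-P)q\|\le\frac{2\theta\sqrt\lambda\,\sqrt\nu+\omega}{\nu}\le2\theta+\frac\omega\lambda.\qquad\blacksquare$$

Under (2) we have $\lambda\ge\delta>0$, so (4) implies

$$\|\widehat P-P\|_{\mathrm F}\le2\sqrt{2K}\,\Big(\frac{\kappa}{\rho}\,\eta+\frac{\|\widehat C-C\|}{\delta}\Big). \tag{8}$$

Since $h_{\max}/h_{\min}\ge1$ and $\kappa/\rho\ge1$, **this proves (3)** with the constant $2\sqrt2\,\kappa/\rho$.

The estimate (4) is stronger than (3) in three respects. It omits $h_{\max}/h_{\min}$, it does not require (2), and it has no error floor from white noise. For the last point, take i.i.d. samples with noise of covariance $\sigma^2I$ independent of the excitation. Then $E\to\sigma^2I$ almost surely, so $\omega\to0$ although $\|E\|\to\sigma^2$.

### 3.2. Clustering the Observed Nodes

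For a partition $\mathcal C$ of $V_{\mathsf{obs}}$ into $K$ clusters, let $\Pi_{\mathcal C}$ be the orthogonal projector that replaces each entry of a vector by its cluster mean. The quality measure of [1] and its empirical counterpart are

$$F_{\mathsf{obs}}(\mathcal C)=\|(I-\Pi_{\mathcal C})Q\|_{\mathrm F},\qquad \widehat F(\mathcal C)=\|(I-\Pi_{\mathcal C})\widehat Q\|_{\mathrm F}.$$

Thus $\widehat F^2$ is the $K$-means cost of the rows of $\widehat Q$. Following [2, 11], we call $\widehat{\mathcal C}$ $(1+\epsilon)$-optimal if this cost is at most $1+\epsilon$ times its minimum.

**Proposition 2.** *Under the assumptions of Proposition 1, every $(1+\epsilon)$-optimal partition $\widehat{\mathcal C}$ satisfies*

$$F_{\mathsf{obs}}(\widehat{\mathcal C})-\sqrt{1+\epsilon}\,\min_{\mathcal C}F_{\mathsf{obs}}(\mathcal C)\le(2+\epsilon)\sqrt{2K}\,\Big(\frac{2\kappa\eta}{\rho}+\frac\omega\lambda\Big).$$

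*Proof.* Let $d=\|\widehat P-P\|_{\mathrm F}$ and $\alpha=\sqrt{1+\epsilon}$. Replacing $Q$ by $P$ and $\widehat Q$ by $\widehat P$ leaves $F_{\mathsf{obs}}$ and $\widehat F$ unchanged, so $|F_{\mathsf{obs}}-\widehat F|\le d$. For every $\mathcal C$,

$$F_{\mathsf{obs}}(\widehat{\mathcal C})\le\widehat F(\widehat{\mathcal C})+d\le\alpha\widehat F(\mathcal C)+d\le\alpha F_{\mathsf{obs}}(\mathcal C)+(1+\alpha)d .$$

Now use $1+\alpha\le2+\epsilon$ and (4). $\blacksquare$

Weakening the right side as in (8) gives [1, Prop. 2].

### 3.3. The Sampling Factor

It remains to relate $1/\rho$ to the constant in (3). If $\mathcal H_G$ is a polynomial in $L$, then $U=V$ up to column signs. In that case $\rho$ is the $K$th singular value of the first $n$ rows of $U_K$, and the constant in (8) is a function of $U_K$ and $C_x$.

For general $U$, the standing assumptions of [1] control $\rho$. Let $\mathcal C_1^\star,\dots,\mathcal C_K^\star$ be the communities and $\delta^\star$ their RatioCut. Let $p:=\min_k|\mathcal C_k^\star\cap V_{\mathsf{obs}}|/|\mathcal C_k^\star|$, so that proportional sampling means $p\approx n/N$.

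**Proposition 3.** *If $\mu_{K+1}>0$, then $\rho\ge\sqrt p-\sqrt{\delta^\star/\mu_{K+1}}$.*

*Proof.* Let the columns of $Z\in\mathbb R^{N\times K}$ be the indicators of the communities, scaled to unit length. Then

$$\delta^\star=\mathrm{Tr}(Z^\top LZ)\ge\mu_{K+1}\|V_{N-K}^\top Z\|^2 .$$

The columns of $Z_{\mathsf o}$ are orthogonal, so $\sigma_K(Z_{\mathsf o})=\sqrt p$. Applying (1) to $V_{\mathsf o,K}V_K^\top Z=Z_{\mathsf o}-V_{\mathsf o,N-K}V_{N-K}^\top Z$ gives

$$\rho\ge\sigma_K(V_{\mathsf o,K}V_K^\top Z)\ge\sqrt p-\sqrt{\delta^\star/\mu_{K+1}}.\qquad\blacksquare$$

For instance, if $p\ge n/(2N)$ and $\delta^\star\le p\,\mu_{K+1}/4$, then (3) holds with the constant $8\kappa\sqrt{N/n}$. This involves only $U_K$, $C_x$ and the sampling ratio.

## 4. A WORST-CASE EXAMPLE

We now show that no proof can remove the sampling factor. Take any graph with $n\ge2K$ and $\rho>0$, and any $\eta\in(0,1)$. Set $h_i=1$ for $i\le K$ and $h_i=\eta$ for $i>K$.

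Choose $W\in\mathbb R^{n\times K}$ with orthonormal columns orthogonal to those of $V_{\mathsf o,K}$. Pad it with zero rows to obtain $\widetilde W\in\mathbb R^{N\times K}$. Then $(V_K\ \ \widetilde W)$ has orthonormal columns, so it forms the first $2K$ columns of an orthogonal matrix $O$. Put

$$U=O^\top V,\qquad C_x=BB^\top,\qquad B=(I_K\ \ I_K\ \ 0)^\top .$$

Then $U_K=(I_K\ \ 0)^\top$ and $C_x$ do not depend on the graph, the rank condition holds, and $\kappa=\sqrt2$. Moreover,

$$\mathcal H_GB=V\,\mathrm{Diag}(h)V^\top(V_K+\widetilde W)=V_K+\eta\widetilde W .$$

Hence $C=MM^\top$, where $M=V_{\mathsf o,K}+\eta W$ and $M^\top M=V_{\mathsf o,K}^\top V_{\mathsf o,K}+\eta^2I$.

Suppose that $\widehat C=C$, as happens for $K$ noiseless samples excited by the columns of $\sqrt K B$. Then (2) holds with $\delta=\rho^2+\eta^2$, and $\widehat P=M(M^\top M)^{-1}M^\top$. Since $(I-P)M=\eta W$, identity (5) gives

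$$\|\widehat P-P\|_{\mathrm F}^2=2\eta^2\,\mathrm{Tr}\big((M^\top M)^{-1}\big)=2\sum_{k=1}^K\frac{\eta^2}{\sigma_k(V_{\mathsf o,K})^2+\eta^2}. \tag{9}$$

If $\rho<1$, the choice $\eta=\rho$ makes the error at least $1$. The constant in (3) must therefore be at least $1/(\sqrt K\rho)$.

The factor is needed even in the ideal setting of [1], with $K$ connected components of equal size sampled in exact proportion. There $V_{\mathsf o,K}^\top V_{\mathsf o,K}=(n/N)I$. For $\eta\le\sqrt{n/N}$, equation (9) gives an error of at least $\eta\sqrt{KN/n}$, while (4) gives at most $4\eta\sqrt{KN/n}$. So the constant in (3) must be allowed to grow as $\sqrt{N/n}$, and the filter term of (4) is tight here within a factor of four.

## 5. CONCLUSION

Both guarantees of [1] for blind community inference follow from the eigenvalue equation (7) and Weyl's inequalities. The argument needs no intermediate subspace, $\sin\Theta$ theorem or eigengap. In the filter term, the hidden nodes cost only the factor $1/\rho$, which is about $\sqrt{N/n}$ for well-separated, proportionally sampled communities and cannot be avoided.
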